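# Using the Sample Mean to Dominate a Scale Equivariant Estimator of a Large Covariance Matrix and Nearly Match Arbitrary Competitors

Claude

*Autonomous unpublished manuscript*

## Summary

We study estimation of the covariance matrix under Stein's loss in a normal MANOVA model with $p$ variables, at least one unknown mean vector and $n\ge\gamma p$ error degrees of freedom, where $\gamma>1$ is fixed and $p$ is large. The minimax risk is of order $p^2/n$.

Take any scale equivariant estimator based on the Wishart matrix alone, and any sequence of competing estimators. We prove that some admissible estimator dominates the first one, and has risk at most $C(p/n)K$ above that of the $j$th competitor wherever $K=\log\{nj\log(e+\lambda)\}\le cp$. Here $\lambda$ is the squared standardized value of one entry of the mean matrix. No condition is placed on the covariance matrix or on the competitors. The existence proof is not constructive.

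The order $(p/n)\log\log\Lambda$ on $\{\lambda\le\Lambda\}$ is best possible when $100\log n\le\log\log\Lambda\le cp$. If the sample mean may not be used, the unavoidable excess can be of the order of the minimax risk itself.

*Key words and phrases*: Admissibility, aggregation, domination, MANOVA, minimax estimation, Stein's loss, Wishart matrix.

*AMS subject classifications*: primary 62C20; secondary 62C15, 62H12.

## 1 Introduction

We work with the MANOVA model in canonical form,

$$X=(X_1,\dots,X_k),\quad X_i\sim \mathrm N_p(\mu_i,\Sigma),\qquad S\sim \mathrm W_p(n,\Sigma),\qquad n\ge p,\ k\ge1, \tag{1}$$

where $X_1,\dots,X_k,S$ are independent. Put $M=(\mu_1,\dots,\mu_k)$, $\theta=(M,\Sigma)$ and $\Omega=\Sigma^{-1}$. An estimator is a measurable, positive definite function $\delta(S,X)$. Its risk $R(\delta,\theta)$ is the expectation of Stein's loss

$$L(\delta,\Sigma)=\operatorname{tr}\delta\Omega-\log|\delta\Omega|-p. \tag{2}$$

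Write $S=TT'$ with $T$ lower triangular. The estimator of James and Stein [11],

$$\delta^{JS}=TD^{-1}T',\qquad D=\operatorname{diag}(d_i),\quad d_i=n+p+1-2i,$$

is minimax with constant risk $R_0=R_0(n)$. It is improved by the estimator $\delta^{DS}$ of Stein and of Dey and Srinivasan [5], and further by the order-preserving estimators of Sheena and Takemura [20]. All of these are functions of $S$ that are *scale equivariant*, that is, $\delta(tS)=t\delta(S)$ for $t>0$.

A second line of work starts with Stein [23] and draws on $X$ as well. Sinha and Ghosh [21] used it to improve on $S/n$. Hara [9] joined the two lines. He multiplied $\delta^{DS}$ and its order-preserving versions by a function of $\operatorname{tr}S^{-1}XX'$ and obtained better estimators for $k\ge p$, and he also improved on $\delta^{DS}$ for every $k$. Kubokawa and Srivastava [13] gave further minimax estimators that use $X$; see also Tsukuma and Kubokawa [25].

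Each of these results makes a particular correction to a particular type of estimator. The savings in Hara's simulations are below three percent, and he doubted that his estimators exploit $X$ well. Meanwhile there are many estimators that save much more at some parameters, but are not known to dominate anything. Examples are pooling $S$ with columns of $X$, nonlinear shrinkage [16], and methods for sparse or factor structure. This suggests a general question. Can one dominate a prescribed estimator and still keep nearly all the savings of other prescribed estimators?

We answer this question when $n\ge\gamma p$ for a fixed $\gamma>1$ and $p$ is large. In this range $R_0$ is of order $p^2/n$. Put

$$\lambda=\frac{M_{11}^2}{\Sigma_{11}},\qquad \ell(x)=\log(e+x),\qquad K(\theta,j)=\log\{n\,j\,\ell(\lambda)\}.$$

Let $\delta_0(S)$ be scale equivariant, and let $\delta_1,\delta_2,\dots$ be arbitrary estimators. Theorem 3.1 gives an admissible estimator $\delta^*$ that dominates $\delta_0$ and satisfies

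$$R(\delta^*,\theta)\le R(\delta_j,\theta)+C\,\frac pn\,K(\theta,j)\qquad\text{whenever }K(\theta,j)\le c_0p. \tag{3}$$

The domination is exact and holds on the whole parameter space. The bound (3) is uniform in $\Sigma$, however ill-conditioned. When $n$ is proportional to $p$ and $j,\lambda$ are at most polynomial in $p$, the excess in (3) is $O(\log p)$, while $R_0$ is of order $p$.

The role of $X$ is indirect. One entry of $X$ gives a very small improvement on $\delta_0$, which is uniform in $\Sigma$ and decays only like $\ell(\lambda)^{-2}$. This pays for the rare occasions on which a competitor is followed wrongly. Theorem 4.1 shows that the resulting term $\log\log\lambda$ is unavoidable, and that (3) can fail for every minimax estimator that ignores $X$.

Seeking small risk under a bound on the maximum risk goes back to Hodges and Lehmann [10]. For a normal mean, George [6] combined shrinkage estimators with superharmonic marginals while keeping minimaxity. Leung and Barron [17], Dalalyan and Salmon [3] and Bellec [1] proved oracle inequalities for combining projection or affine estimators on the same data. In (3) the competitors have no prescribed form, and $\delta_0$ need not be smooth.

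Section 2 gives the small improvement, Section 3 proves (3), and Section 4 proves the lower bound. Throughout, $\|A\|$ is the Frobenius norm of a matrix, and $\|f\|_{r,\theta}$ is the $L^r$ norm of a random variable under $\theta$.

## 2 A Small Improvement on Every Scale Equivariant Estimator

In this section $n\ge p\ge1$ are arbitrary and all constants are absolute. We adapt to matrices the kind of smooth correction that Strawderman [24] used for a variance.

Let $v=nX_{11}^2/S_{11}$. It is distributed as $(z+\sqrt\lambda)^2/(\chi^2_n/n)$, where $z\sim\mathrm N(0,1)$ is independent of $\chi_n^2$. For $x\ge1$, Markov's inequality gives

$$\mathrm P(v\le x)\le \mathrm P\Big(|z|>\frac{\sqrt\lambda}2\Big)+\mathrm P\Big(\frac{\chi_n^2}n\ge\frac{\lambda}{4x}\Big)\le \frac{8x}\lambda . \tag{4}$$

The event $\{2\le z\le3,\ 1/4\le\chi^2_n/n\le4\}$ shows that

$$\mathrm P\{1\le v\le72(1+\lambda)\}\ge c>0. \tag{5}$$

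Let $\delta_0(S)$ be scale equivariant. On the interval where $\delta_0+sS$ is positive definite, the function $s\mapsto nps-\log|\delta_0+sS|$ is strictly convex and tends to infinity at both ends. Its minimizer $s=s(S)$ is scale invariant, and $\tilde\delta=\delta_0+sS$ satisfies $\operatorname{tr}\tilde\delta^{-1}S=np$. For a constant $0<a\le1/4$ define

$$\delta_0^+=\tilde\delta-u(v)S,\qquad u(v)=\frac{a}{n^2p^2\,\ell(v)}. \tag{6}$$

The variable $V=\operatorname{tr}\Omega S$ is $\chi^2_{np}$ and is independent of $(S/V,X)$. Let $\mathrm E'$ denote expectation given $(S/V,X)$. By the choice of $s$,

$$\mathrm E'[L(\tilde\delta,\Sigma)-L(\delta_0,\Sigma)]=nps-\log|\tilde\delta\delta_0^{-1}|\le0. \tag{7}$$

The eigenvalues $t_i$ of $\tilde\delta^{-1}S$ are positive with sum $np$, so $ut_i\le1/2$. Hence $\delta_0^+$ is positive definite, and

$$L(\tilde\delta,\Sigma)-L(\delta_0^+,\Sigma)=uV+\sum_i\log(1-ut_i)\ge u(V-np)-(npu)^2. \tag{8}$$

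Under $\mathrm E'$ the variable $v$ is a constant multiple of $1/V$. The chi-square identity $\mathrm E[(V-np)h(V)]=2\mathrm E[Vh'(V)]$ therefore gives $\mathrm E'[u(v)(V-np)]=-2\mathrm E'[vu'(v)]$. From (7) and (8),

$$R(\delta_0^+,\theta)\le R(\delta_0,\theta)-\frac a{n^2p^2}\,\mathrm E\left[\frac{2v/(e+v)-a}{\ell(v)^2}\right].$$

The numerator in brackets is at least $1/4$ for $v\ge1$, and it is always at least $-a$. By (4) and (5), the expectation is at least $c'\ell(\lambda)^{-2}-9a/(1+\lambda)$ with $c'>0$ not depending on $a$. Taking $a$ small proves the following.

**Theorem 2.1** *There are absolute constants $a,a'>0$ such that, for all $n\ge p\ge1$, $k\ge1$ and every scale equivariant $\delta_0(S)$, the estimator (6) satisfies*

$$R(\delta_0^+,\theta)\le R(\delta_0,\theta)-g(\lambda)\quad\text{for all }\theta,\qquad g(\lambda)=\frac{a'}{n^2p^2\,\ell(\lambda)^2}.$$

## 3 Matching Arbitrary Competitors

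From now on $\gamma>1$ is fixed, $n\ge\gamma p$, and $p\ge p_0$. The constant $p_0$ and the positive constants $b,c,C,c_i,C_i$ depend only on $\gamma$. The values of $c$ and $C$ may change from line to line.

We first reduce the problem to a bound on Bayes risks, using a standard form of the minimax theorem.

**Lemma 3.1** *Let $H(\theta)\in[0,\infty]$. Suppose that every finitely supported prior $\pi$ has Bayes risk at most $\int H\,d\pi$. Then some admissible estimator has risk at most $H(\theta)$ for all $\theta$.*

(Proof) If $H\equiv\infty$, take a constant estimator. Otherwise, fix finitely many points at which $H$ is finite. The vectors that lie above the risk vector of some estimator at these points form a convex set. By the hypothesis and the separation theorem, the values of $H$ form a vector in the closure of this set.

Compactify the cone of positive definite matrices by one point, and give that point infinite loss. For a dominated model, a compact metric action space and a nonnegative lower semicontinuous loss, the randomized rules form a compact space on which each risk is lower semicontinuous ([15]; [2, Appendix to Chapter 4]). By the finite intersection property, some randomized rule has risk at most $H$ everywhere. By compactness and Zorn's lemma, it can be chosen with a minimal risk function.

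Its risk is finite somewhere, so almost surely it avoids the added point and has a finite conditional mean. Replace it by that mean and use Jensen's inequality. □

Now let $(\theta,J)$ have a finitely supported distribution, with $J\in\{0,1,2,\dots\}$. Given $(\theta,J)$, let the data follow (1). The label $J$ will indicate which estimator is to be followed. Let $\Delta$ be the amount by which the Bayes risk falls when $J$ is revealed.

For $j$ in the support of $J$, put

$$q_j=\mathrm P(J=j\mid S,X),\qquad U=\frac{S^{1/2}\Omega S^{1/2}}n,\qquad U_j=\mathrm E[U\mid S,X,J=j],\qquad \bar U=\sum_jq_jU_j .$$

A Bayes rule under (2) is the inverse of the posterior mean of $\Omega$. Hence

$$\Delta=\mathrm E\,G,\qquad G=\log|\bar U|-\sum_jq_j\log|U_j|. \tag{9}$$

The next identity is a Wishart counterpart of de Bruijn's relation between Fisher information and entropy [22], and of its estimation form [7].

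**Lemma 3.2** *Let $Q=\operatorname{tr}(\Omega S-nI)^2-(p+1)\operatorname{tr}\Omega S$. Then $\mathrm E_\theta Q=0$ and*

$$\mathrm E\|U_J-\bar U\|^2=\frac1{n^2}\,\mathrm E\Big[Q\log\frac1{q_J}\Big].$$

(Proof) Let $\partial$ be the matrix with entries $\frac12(1+\delta_{ij})\partial/\partial s_{ij}$. The Stein–Haff identity [8] states that

$$\mathrm E_\theta\operatorname{tr}\Omega F=\mathrm E_\theta[(n-p-1)\operatorname{tr}S^{-1}F+2\operatorname{tr}\partial F]$$

when $n\ge p+2$ and $F(S)$ is smooth and grows at most polynomially, together with its first derivatives.

Take $F=h(S)(S\Omega S-nS)$ with $h$ scalar. Since $\operatorname{tr}\partial(S\Omega S)=(p+1)\operatorname{tr}\Omega S$ and $\operatorname{tr}\partial S=p(p+1)/2$, we get

$$\mathrm E_\theta[hQ]=2\,\mathrm E_\theta\operatorname{tr}[(S\Omega S-nS)\,\partial h]. \tag{10}$$

The choice $h=1$ gives $\mathrm E_\theta Q=0$.

Next apply (10) conditionally on $(\theta,J,X)$, with $h=\log(1/q_J)$. Differentiation of the mixture densities gives

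$$2\,\partial h=\mathrm E[\Omega\mid S,X,J]-\mathrm E[\Omega\mid S,X].$$

This is bounded because the prior has finite support, and $h$ grows at most quadratically in $X$. Thus

$$\mathrm E[hQ]=n^2\,\mathrm E\operatorname{tr}[(U-I)(U_J-\bar U)].$$

Conditioning on $(S,X,J)$ replaces $U$ by $U_J$. Since $\mathrm E[U_J-\bar U\mid S,X]=0$, we may also replace $I$ by $\bar U$. □

Each of the two terms of $Q$ is of order $np^2$, but their difference is only of order $np$. This cancellation is why (3) has $p/n$ in place of $p^2/n$. Put

$$\xi=\frac{|Q|}{np},\qquad y(U)=\operatorname{tr}U+\operatorname{tr}U^{-1}.$$

The distributions of $\xi$ and of the eigenvalues of $U$ do not depend on $\theta$.

**Lemma 3.3**

(i) *For some $b>1$, all eigenvalues of $U$ lie in $[1/b,b]$ with probability at least $1-2e^{-cp}$.*

(ii) $\mathrm E\,y(U)^8\le Cp^8$.

(iii) *$\|\xi\|_{r,\theta}\le C(r+r^2/p)$ for all $r\ge2$.*

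(Proof) Take $\Sigma=I$ and $S=YY'$, where $Y$ is a standard normal $p\times n$ matrix. Let $\sigma$ be the largest distance from $\sqrt n$ of a singular value of $Y$. By [4, Theorem II.13],

$$\mathrm P(\sigma>\sqrt p+t)\le2e^{-t^2/2}.$$

This gives (i). Part (ii) holds because $\operatorname{tr}U\sim\chi^2_{np}/n$ and each diagonal entry of $U^{-1}$ is distributed as $n/\chi^2_{n-p+1}$.

For (iii), the gradient $\nabla_YQ=4(S-nI)Y-2(p+1)Y$ satisfies

$$\|\nabla_YQ\|\le C\sqrt p\,(\sqrt n+\sigma)^2(\sqrt p+\sigma).$$

Since $\|\sigma\|_{3r,\theta}\le C\sqrt{p+r}$, the $L^r$ norm of the right side is at most $Cnp(1+r/p)^{3/2}$. The Gaussian Poincaré inequality in $L^r$ [18] bounds $\|Q-\mathrm EQ\|_{r,\theta}$ by $C\sqrt r$ times this quantity. Finally, $\sqrt r(1+r/p)^{3/2}\le C(r+r^2/p)$. □

We can now bound $\Delta$. The bound is asymmetric: nearly all of it is charged to the labels $J\ge1$.

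**Lemma 3.4** *There is $c_1>0$ such that, for every statistic $\kappa=\kappa(S,X)\ge1$,*

$$\begin{aligned}\Delta\le{}& C\,\mathrm E\left[\frac pn\Big(\log J+\|\kappa\|_{2,\theta}+\frac{\|\kappa\|^2_{2,\theta}}p\Big)+e^{-c_1p}\|e^{\kappa}\|_{2,\theta}^2\ ;\ J\ge1\right]\\&+Cp^4\,\mathrm E\|e^{-\kappa}\|_{2,\theta}.\end{aligned} \tag{11}$$

(Proof) We first bound $\mathrm E[\xi\log(1/q_J)]$, and then pass to $G$.

*The labels $J\ge1$.* Let $w_j=e^{-\kappa}j^{-2}$. Then

$$\log(1/q_J)\le\kappa+2\log J+\log^+(w_J/q_J).$$

Use $\xi\log^+x\le\xi^2+2x$ for the last term, and note that

$$\mathrm E[w_J/q_J;\,J\ge1]\le \mathrm E\sum_{j\ge1}w_j\le2\,\mathrm Ee^{-\kappa}.$$

The Cauchy–Schwarz inequality given $(\theta,J)$ then yields

$$\mathrm E[\xi\log(1/q_J);\,J\ge1]\le C\,\mathrm E[\log J+\|\kappa\|_{2,\theta};\,J\ge1]+4\,\mathrm Ee^{-\kappa}. \tag{12}$$

*The label $J=0$.* Let $\tau(r)=C_1(r+r^2/p)$. By Lemma 3.3(iii) and Markov's inequality for the moment of order $5r$, we can choose $C_1$ so that $\mathrm P_\theta\{\xi>\tau(r)\}\le e^{-5r}$ for all $r\ge1$. Thus $\zeta=\tau^{-1}(\xi)$ satisfies $\mathrm E_\theta e^{4\zeta}\le C$, and Hölder's inequality gives

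$$\mathrm E_\theta[\xi^2;\,\xi>\tau(\kappa)]\le\mathrm E_\theta[\xi^2e^{\zeta}e^{-\kappa}]\le C\|e^{-\kappa}\|_{2,\theta}.$$

We have

$$\xi\log(1/q_0)\le\tau(\kappa)\log(1/q_0)+\xi^21\{\xi>\tau(\kappa)\}+\log^2(1/q_0).$$

Condition the first and third terms on the data. Use $q\log(1/q)\le1-q$ and $q\log^2(1/q)\le2(1-q)$, and recall that $1-q_0=\mathrm P(J\ge1\mid S,X)$. This gives

$$\mathrm E[\xi\log(1/q_J);\,J=0]\le\mathrm E[\tau(\kappa)+2;\,J\ge1]+C\,\mathrm E\|e^{-\kappa}\|_{2,\theta}. \tag{13}$$

By Lemma 3.2, $\mathrm E\|U_J-\bar U\|^2$ is at most $p/n$ times the sum of the bounds (12) and (13). It is therefore bounded by the right side of (11).

*Small $\kappa$.* Write $-\log x=f_1(x)+f_2(x)$. Here $f_1=-\log$ on $[1/b,\infty)$, and below $1/b$ the function $f_1$ is the second order Taylor polynomial of $-\log$ at $1/b$. Both $b^2x^2/2-f_1(x)$ and $f_2(x)$ are convex, and $0\le f_2(x)\le x^{-1}1\{x<1/b\}$.

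The trace of a convex function is convex on symmetric matrices, so

$$G\le\frac{b^2}2\sum_jq_j\|U_j-\bar U\|^2+\mathrm E[\operatorname{tr}f_2(U)\mid S,X].$$

Lemma 3.3(i) and (ii) give $\|\operatorname{tr}f_2(U)\|_{2,\theta}\le Cpe^{-c_1p}$ for some $c_1\in(0,1]$. Since $1\{\kappa\le c_1p\}\le e^{c_1p-\kappa}$,

$$\mathrm E[G;\,\kappa\le c_1p]\le\frac{b^2}2\,\mathrm E\|U_J-\bar U\|^2+Cp\,\mathrm E\|e^{-\kappa}\|_{2,\theta}. \tag{14}$$

*Large $\kappa$.* Let $\omega=\mathrm E[y(U)^2\mid S,X]$. We claim that

$$G\le4\omega\sqrt{1-q_0}.$$

The function $y$ is convex, is at least $2$, and bounds the absolute value of the log determinant. If $q_0<1/2$, the claim follows from $G\le2\sqrt\omega$. If $q_0\ge1/2$, concavity of the log determinant at $U_0$ gives

$$G\le\sum_{j\ge1}q_j\big(\operatorname{tr}U_0^{-1}U_j+\log|U_0|-\log|U_j|\big)\le2y(U_0)\sum_{j\ge1}q_jy(U_j).$$

Here $y(U_0)\le2\sqrt\omega$ and $\sum_{j\ge1}q_jy(U_j)\le\sqrt{\omega(1-q_0)}$, which proves the claim.

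It follows that $G\le2e^{-\kappa}\omega^2+2e^\kappa(1-q_0)$. By Jensen's inequality and Lemma 3.3(ii),

$$\mathrm E[G;\,\kappa>c_1p]\le Cp^4\,\mathrm E\|e^{-\kappa}\|_{2,\theta}+2e^{-c_1p}\,\mathrm E[e^{2\kappa};\,J\ge1]. \tag{15}$$

Adding (14) and (15) proves (11). □

We now choose $\kappa$ so that Theorem 2.1 pays for the last term of (11). Let

$$e^{\kappa}=n^9\ell(v)^2 .$$

We have $\mathrm E_\theta\ell(v)^{-4}\le C\ell(\lambda)^{-4}$. This follows from (4) with $x=\sqrt\lambda$ if $\lambda\ge1$, and is trivial otherwise. So, for $p_0$ large enough, the integrand of the last term of (11) satisfies

$$Cp^4\|e^{-\kappa}\|_{2,\theta}\le C'n^{-5}\ell(\lambda)^{-2}\le g(\lambda)/2\qquad\text{for all }\theta. \tag{16}$$

Also $\ell(v)\le\ell(\lambda)+\log\{1+v/(e+\lambda)\}$ and $\mathrm E_\theta v\le C(1+\lambda)$. These give $\mathrm E_\theta\ell(v)^4\le C\ell(\lambda)^4$. Writing $K=K(\theta,j)$ and using $\kappa\le9K+e^{\kappa-9K}$, we obtain

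$$\|e^\kappa\|_{2,\theta}\le Ce^{9K},\qquad\|\kappa\|_{2,\theta}\le CK .$$

Put $c_0=c_1/19$. If $K\le c_0p$, then $e^{-c_1p}\|e^\kappa\|^2_{2,\theta}\le Ce^{-K}\le C/n$.

Consequently, if $K(\theta,J)\le c_0p$ whenever $J\ge1$, then (11) and (16) give

$$\Delta\le\mathrm E\Big[\frac{g(\lambda)}2;\,J=0\Big]+\mathrm E\Big[C_0\frac pnK(\theta,J);\,J\ge1\Big]. \tag{17}$$

Let $H(\theta)$ be the least of the finitely many numbers

$$R(\delta_0^+,\theta)+\frac{g(\lambda)}2\quad(j=0),\qquad\quad R(\delta_j,\theta)+C_0\frac pnK(\theta,j)\quad(j\ge1,\ K(\theta,j)\le c_0p).$$

Given a finitely supported prior, let $J=J(\theta)$ be an index that attains the minimum. If $J$ is revealed, one may use $\delta_0^+$ when $J=0$ and $\delta_J$ otherwise. By (17), the Bayes risk without knowledge of $J$ is thus at most $\mathrm EH(\theta)$. Lemma 3.1 and Theorem 2.1 now give the main result.

**Theorem 3.1** *Let $k\ge1$, $n\ge\gamma p$ and $p\ge p_0$. Let $\delta_0(S)$ be scale equivariant, and let $\delta_1(S,X),\delta_2(S,X),\dots$ be arbitrary estimators. There is an admissible estimator $\delta^*$ such that*

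$$R(\delta^*,\theta)\le R(\delta_0,\theta)-\frac{g(\lambda)}2\qquad\text{for all }\theta,$$

*and*

$$R(\delta^*,\theta)\le R(\delta_j,\theta)+C_0\,\frac pn\,K(\theta,j)\qquad\text{for all }\theta\text{ and }j\ge1\text{ with }K(\theta,j)\le c_0p .$$

*The constants $p_0,c_0,C_0$ depend only on $\gamma$.*

For instance, $\delta_0$ may be an order-preserving version of $\delta^{DS}$, and the competitors may include the estimators of [9], [13], [16] and [21]. Then $\delta^*$ is admissible and minimax. If $\log n=o(p)$, its risk is at most $o(R_0)$ above that of each of these competitors, uniformly in $\Sigma$ and over any set on which $\log\ell(\lambda)=o(p)$.

Another choice makes the saving grow with $k$. For $1\le j\le k$, let $\delta_j$ be $\delta^{JS}$ computed from $S+\sum_{i\le j}X_iX_i'$ with $n+j$ degrees of freedom.

**Corollary 3.1** *Under the conditions of Theorem 3.1, every scale equivariant $\delta_0(S)$ is dominated by an admissible estimator whose risk is at most*

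$$R_0(n+j)+C_0\frac pn\log(nj)$$

*whenever $1\le j\le k$, $\mu_1=\dots=\mu_j=0$ and $\log(nj)\le c_0p$.*

## 4 Sharpness of the Bound

We show that the dependence on $\lambda$ in Theorem 3.1 is already needed for $\delta_0=\delta^{JS}$ and one competitor. The proof combines a truncated Haar prior, as in Kiefer [12], with Shannon's random coding argument [19]. The competitor is the Bayes rule for a random finite set of covariance matrices.

Let $K=\log\log\Lambda\ge100\log n$, and put

$$\Theta_\Lambda=\{\theta:\ \lambda\le\Lambda,\ \operatorname{tr}M'\Omega M\le k\Lambda\},\qquad w=\min(K,p)/10 .$$

*Triangular coordinates.* All triangular matrices below are lower triangular with positive diagonal. Write $\Omega=A'A$ with $A$ triangular, and put $Z=AT$ and $B=T^{-1}=Z^{-1}A$. The entries of $Z$ are independent, with $z_{ii}^2\sim\chi^2_{n-i+1}$ and $z_{ij}\sim\mathrm N(0,1)$ for $i>j$. We have $\mathrm EZ'Z=D$, and $Z'Z/n$ has the same eigenvalues as $U$. Moreover,

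$$L(\delta^{JS},\Sigma)=L(Z'Z,D)\ge\frac1{2n}\sum_{i>j}z_{ij}^2. \tag{18}$$

Write the entries of $A$ as $a_iu_{ij}$ with $u_{ii}=1$. The measure

$$\nu(dA)\propto\prod_i\frac{da_i}{a_i}\prod_{i>j}du_{ij}$$

is left invariant. So for every $\phi\ge0$,

$$\int\mathrm E\,\phi(A,Z^{-1}A)\,\nu(dA)=\int\mathrm E\,\phi(ZB,B)\,\nu(dB). \tag{19}$$

A change of variables shows that the $\nu$-density of $B$ given $A$ is $\chi(A)f(AB^{-1})$, where $\chi$ is positive and continuous and

$$f(Z)=e^{-\|Z\|^2/2}\prod_iz_{ii}^{d_i}.$$

*A nearly least favorable prior.* Put $t=e^K/(20p)$ and

$$F=\{A:\ |u_{ij}|\le1,\ \ 2it\le\log a_i\le(2i+1)t\ \text{ for all }i,j\}.$$

Normalize $\nu$ so that $\nu(F)=1$, and let $\pi_0$ be its restriction to $F$. On $F$ we have $\|A^{-1}\|\le p2^pe^{-2t}\le1$ and $\|A\|^2\le p^2e^{(4p+2)t}$. Hence

$$\Sigma\le I,\qquad\operatorname{tr}\Omega\le\Lambda^{1/2}. \tag{20}$$

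Let $\beta(B)=\mathrm P(ZB\notin F)$ for fixed $B$. Left multiplication of an element of $F$ by $Z$ shifts $\log a_i$ by $\log z_{ii}$. It shifts $u_{ij}$ by at most $e^{-t}\sum_{l<i}|z_{il}|/z_{ii}$. Therefore

$$\eta:=\int_F\beta\,d\nu\le Cn^3/t\le e^{-0.8K}.$$

By (19), the marginal density of $B$ under $\pi_0$ is $m_0=1-\beta$, and the posterior law of $Z$ is its original law conditioned on $ZB\in F$. Since $\int_{F^c}m_0\,d\nu=\eta$, we have $\mathrm E\beta(B)\le2\eta$. So the event

$$E_0=\{\beta(B)\le e^{-0.4K}\}$$

has probability at least $1-2e^{-0.4K}$.

Let $V_0=\mathrm E[Z'Z\mid B]/n$. On $E_0$, the Cauchy–Schwarz inequality gives

$$m_0\ge\frac12,\qquad\|V_0-D/n\|\le Cpe^{-0.2K}. \tag{21}$$

The Bayes rule is $\delta_{\pi_0}=T(nV_0)^{-1}T'$, and its Bayes risk $r_0$ satisfies $R_0-r_0=\mathrm EL(nV_0,D)$. Use (21) on $E_0$. On the complement use Jensen's inequality and the bound $\mathrm EL(Z'Z,D)^2\le Cp^2$, which follows from Lemma 3.3(ii). This gives

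$$R_0-r_0\le Cpe^{-0.2K}. \tag{22}$$

*A random competitor.* The off-diagonal entries of $Z$ contribute $p(p-1)/4$ to the variance of $\log f(Z)$. With $n_i=n-i+1$, the trigamma bound $\psi'(x)\le x^{-1}+x^{-2}$ gives

$$\operatorname{Var}\frac{d_i\log z_{ii}^2-z_{ii}^2}2=\frac{d_i^2}4\psi'\Big(\frac{n_i}2\Big)-d_i+\frac{n_i}2\le\frac{(d_i-n_i)^2}{2n_i}+\frac{d_i^2}{n_i^2}\le Cp.$$

Thus $\operatorname{Var}\log f(Z)\le Cp^2$. By Chebyshev's inequality, $\log f(Z)$ lies in an interval of length $Cp$ with probability at least $1/2$. Cover this interval by intervals of length $w$. It follows that there is $\varepsilon>0$ with

$$\mathrm P\{n^6\le\varepsilon f(Z)\le n^6e^w\}\ge cw/p. \tag{23}$$

Let $\Pi$ be a Poisson process on $F$ with the finite intensity measure $\varepsilon^{-1}\chi(A)\nu(dA)$. Let $\pi_1$ put mass $\varepsilon/\chi(A)$ on each $A\in\Pi$, so that $\mathrm E\pi_1=\pi_0$. With $Z_A=AB^{-1}$, the marginal density and the Bayes rule for $\pi_1$ are

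$$m_1=\varepsilon\sum_{A\in\Pi}f(Z_A),\qquad\delta_1=T(nV_1)^{-1}T',\qquad V_1=\frac{\varepsilon}{nm_1}\sum_{A\in\Pi}f(Z_A)Z_A'Z_A .$$

If $\Pi$ is empty, take $V_1=D/n$.

*Removing $X$.* Let $P\ge0$. Suppose that, for every realization of $\Pi$, some minimax estimator $\delta$ has $R(\delta,\theta)\le R(\delta_1,\theta)+P$ on $\Theta_\Lambda$. We derive a lower bound for $P$.

For $A\in F$, draw the columns of $M$ independently from $\mathrm N_p(0,I-\Sigma)$. Then $X$ is a standard normal matrix, whatever $A$ is. By (20), Markov's inequality and $\lambda\le\mu_1'\Omega\mu_1$, we have $\theta\notin\Theta_\Lambda$ with probability at most $2\Lambda^{-1/2}$.

Let $\bar\delta(S)$ be the average of $\delta(S,X)$ over a standard normal $X$. By Jensen's inequality, on $F$,

$$R(\bar\delta,\Sigma)\le R_0,\qquad R(\bar\delta,\Sigma)\le R(\delta_1,\Sigma)+P',\qquad P'=P+2R_0\Lambda^{-1/2}.$$

The posterior loss of $\bar\delta$ exceeds that of a Bayes rule $\delta_\pi$ by $L(\bar\delta,\delta_\pi)$. Also, minimization over $\bar\delta$ gives

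$$L(\bar\delta,\delta_{\pi_0})+L(\bar\delta,\delta_1)\ge\Phi:=2\log\Big|\frac{V_0+V_1}2\Big|-\log|V_0|-\log|V_1|\ge0.$$

With $\alpha=n^{-6}e^{-w}/4$, these facts imply

$$\begin{aligned}R_0-r_0+\alpha P'\pi_1(F)&\ge\int\{m_0L(\bar\delta,\delta_{\pi_0})+\alpha m_1L(\bar\delta,\delta_1)\}\,d\nu\\&\ge\alpha\int m_11\{\alpha m_1\le m_0\}\,\Phi\,d\nu.\end{aligned} \tag{24}$$

*Averaging over $\Pi$.* The Mecke formula [14, Theorem 4.1] states that, for $\phi\ge0$, $\mathrm E\sum_{A\in\Pi}\phi(A,\Pi)$ equals the integral of $\mathrm E\phi(A,\Pi\cup\{A\})$ against the intensity measure. Taking expectations of the first and last expressions in (24) therefore gives

$$P'+\frac{R_0-r_0}\alpha\ge\mathrm E\big[1\{\alpha m_1\le m_0\}\,\Phi\big]. \tag{25}$$

On the right, $A\sim\pi_0$, $Z$ and $\Pi$ are independent, $B=Z^{-1}A$, and $m_1,V_1$ are computed from $\Pi\cup\{A\}$.

The contribution of the points other than $A$ is controlled by

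$$\rho=\varepsilon\sum_{\tilde A\in\Pi}f(Z_{\tilde A})(1+\|Z_{\tilde A}\|^2).$$

By (19), $\mathrm E[\rho\mid A,B]\le1+\mathrm E\|Z\|^2=1+np$. Hence $\mathrm P(\rho>n^4)\le2n^{-2}$.

Intersect the event in (23) with $E_0$, with $\{\rho\le n^4\}$, with the event of Lemma 3.3(i), and with $\{\sum_{i>j}z_{ij}^2\ge p^2/4\}$. These last four events fail with total probability at most $Cn^{-2}+Ce^{-cp}$. So for $p_0$ large the intersection has probability at least $cw/p$.

On the intersection we have $\alpha m_1\le1/2\le m_0$ and

$$\|V_1-Z'Z/n\|\le\rho\,n^{-6}\big(1+\|Z'Z/n\|\big)\le Cn^{-2}\sqrt p .$$

By (18) and the bounds on the eigenvalues,

$$\frac{p^2}{8n}\le L(Z'Z,D)\le C\,\|Z'Z/n-D/n\|^2 .$$

With (21), these inequalities give $\|V_0-V_1\|^2\ge cp^2/n$ and $V_0,V_1\le CI$. Strong concavity of the log determinant on $\{0<V\le CI\}$ then yields $\Phi\ge cp^2/n$.

So the right side of (25) is at least $cwp/n$. By (22),

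$$\frac{R_0-r_0}\alpha\le Cpn^6e^{-0.1K}\le Cpn^{-4},$$

and $2R_0\Lambda^{-1/2}$ obeys the same final bound. Hence $P\ge cwp/n$. For any smaller $P$, the supposition must fail for some realization of $\Pi$. This proves the following.

**Theorem 4.1** *Let $k\ge1$, $n\ge\gamma p$, $p\ge p_0$ and $\log\log\Lambda\ge100\log n$. There is an estimator $\delta_1(S)$ such that every minimax estimator $\delta(S,X)$ satisfies*

$$R(\delta,\theta)\ge R(\delta_1,\theta)+c\,\frac pn\min(\log\log\Lambda,\ p)$$

*at some $\theta\in\Theta_\Lambda$.*

An estimator that dominates $\delta^{JS}$ is minimax, so Theorems 3.1 and 4.1 can be compared directly. Let $P(\Lambda)$ be the infimum of the numbers $P$ with the following property: for every scale equivariant $\delta_0(S)$ and every $\delta_1$, some estimator dominates $\delta_0$ and has risk at most $R(\delta_1,\theta)+P$ on $\{\lambda\le\Lambda\}$.

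**Corollary 4.1** *Let $k\ge1$, $n\ge\gamma p$, $p\ge p_0$ and $100\log n\le\log\log\Lambda\le c_0p/2$. Then*

$$c\,\frac pn\log\log\Lambda\le P(\Lambda)\le C\,\frac pn\log\log\Lambda .$$

The risk of a function of $S$ does not depend on $M$. Taking $\Lambda$ large in Theorem 4.1 therefore shows how much is lost by ignoring $X$.

**Corollary 4.2** *Let $k\ge1$, $n\ge\gamma p$, $p\ge p_0$ and $\log n\le c_0p$. There is an estimator $\delta_1(S)$ with the following two properties at $M=0$.*

(i) *Every minimax estimator based on $S$ alone has risk at least $cp^2/n$ above that of $\delta_1$ for some $\Sigma$.*

(ii) *Some admissible minimax estimator based on $(S,X)$ has risk at most $C_0(p/n)\log n$ above that of $\delta_1$ for every $\Sigma$.*

We close with the limits of these results.

- The estimator $\delta_0^+$ is explicit, but $\delta^*$ comes from the minimax theorem, and we give no algorithm for it.
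- Scale equivariance of $\delta_0$ cannot simply be dropped, because a constant estimator is admissible.
- Theorem 2.1 holds for all $n\ge p$, while Sections 3 and 4 need $n/p$ bounded away from one and $p$ large.
- The lower bound concerns the term $\log\ell(\lambda)$ of $K(\theta,j)$. We have not shown that the terms $\log n$ and $\log j$ are necessary.
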